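# Greedy Algorithms for Sparse Total Least Squares: Sharp Measurement Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dumitrescu proposed two greedy algorithms for sparse total least squares, based on the smallest angle with the selected subspace (SAS) and on the minimum singular value (MSV). We find how many Gaussian measurements they need to identify the support of a vector of length $n$ with $s\to\infty$ nonzero elements of equal magnitude. We assume a noise-to-signal ratio $\kappa\le1/4$ and $m\gg s+\log n$ measurements, and put $\tilde s=(1+\kappa)s$.

For $\log n\ll s\le n/2$, SAS has the sharp threshold $\frac4{3\sqrt3}\tilde s^{3/2}\sqrt{\log n}$. If also $s=n^{o(1)}$ and $s\log n\ll m\ll s^{3/2}\sqrt{\log n}$, it finds only $o(s)$ correct indices.

For $s=n^{o(1)}$, the threshold of MSV depends on the ratio $B$ between the energies of the right hand side and of a column, assumed bounded away from 0 and 1. It is $\frac43(1-1/B)^2\tilde s^2\log n$ for $B>1$. For $B<1$ it is only $2\varphi(B)\tilde s\log n$, with an explicit $\varphi(B)\in[1,2)$. The last threshold refers to the list of supports that MSV generates, and also to its output when the noise is small enough.

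**Keywords:** Total least squares, sparse recovery, greedy algorithms, phase transition

**AMS classification:** 15A06, 60B20, 94A12

## 1. Introduction

Let $Ax\approx b$ be a linear system in which both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are noisy and $x$ has $s$ nonzero elements. Total least squares (TLS) methods for such systems were developed in [1, 2]. In the formulation of Dumitrescu [1], the support is the solution of

$$\min_{|I|=s}\ \sigma_{\min}([A_I\ b]),\tag{1}$$

where $A_I$ consists of the columns $a_j$, $j\in I$.

We study two greedy algorithms from [1]. Both make $n$ runs. Run $j$ starts from $I=\{j\}$ and adds one index at a time until $|I|=s$. This produces $n$ *candidates*, and the output is the one with the smallest criterion (1).

- SAS adds the index that maximizes $q_j(I)=\|P_Ia_j\|^2/\|a_j\|^2$, where $P_I$ projects on $\mathrm{Im}[A_I\ b]$.
- MSV adds the index that minimizes $\sigma_{\min}([A_{I\cup\{j\}}\ b])$, a rule taken from [3].

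In the simulations of [1], SAS does very well on small problems, but loses its advantage over orthogonal matching pursuit (OMP) as the size grows. MSV performs poorly. We ask whether these rules need a different order of measurements than OMP.

For OMP with noiseless Gaussian data, $O(s\log n)$ measurements suffice [4], and Fletcher and Rangan [5] obtained $(2+\varepsilon)s\log n$. We know of no recovery guarantee or lower bound for SAS or MSV. The SAS rule reappears in subspace clustering as the nearest subspace neighbor method [6], with sufficient conditions for a different data model. A seeded greedy method for sparse principal components is analyzed in [7]. Its sufficient sample size is quadratic in the sparsity when the seed has bounded size.

We obtain matching necessary and sufficient conditions, with exact constants, for vectors whose nonzero elements have equal magnitudes. Section 2 describes the model. Section 3 shows that the threshold of SAS grows like $s^{3/2}\sqrt{\log n}$ when $s\gg\log n$. Section 4 shows that, for $s=n^{o(1)}$, the threshold of MSV jumps from order $s\log n$ to order $s^2\log n$ when $b$ becomes longer than the columns of $A$.

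## 2. The Gaussian model

### 2.1. Assumptions and definitions

The data are generated as in [1]. The entries of $A_0$ are $N(0,1/m)$, those of $E$ and $f$ are $N(0,\varsigma^2/m)$, and all are independent. For a deterministic $x$ with support $S$, $|S|=s$, put

$$A=\frac{A_0+E}{\sqrt{1+\varsigma^2}},\qquad b=\gamma\,\frac{A_0x+f}{\sqrt{1+\varsigma^2}}.$$

The common denominator does not affect the algorithms. The factor $\gamma>0$ equals 1 in [1]; other values give scaled TLS [8]. The rows of $[A\ b]$ are independent, with covariance $\Sigma/m$, where

$$\Sigma=\begin{bmatrix}\mathrm{Id}&c\\c^T&B\end{bmatrix},\qquad c=\frac{\gamma x}{1+\varsigma^2},\qquad B=\gamma^2\,\frac{\|x\|^2+\varsigma^2}{1+\varsigma^2}.$$

The noise-to-signal ratio and the effective sparsity are

$$\kappa=\frac B{\|c\|^2}-1=\varsigma^2+\frac{\varsigma^2(1+\varsigma^2)}{\|x\|^2},\qquad\tilde s=(1+\kappa)s.$$

We call $x$ *flat* if its nonzero elements have equal magnitudes. Write $L=\log n$. Throughout, $n\to\infty$ and

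$$s\to\infty,\quad s\le n/2,\quad\frac m{s+L}\to\infty,\quad\kappa\le\frac14,\quad B\ge B_0,\tag{2}$$

for a fixed $B_0>0$. The parameters may depend on $n$, and $B$ may be unbounded. "With high probability" (w.h.p.) means with probability tending to 1. The letter $C$ denotes constants, and the $o(\cdot)$ terms are uniform over the sets and steps considered.

Let $M_I=[A_I\ b]$ and let $\Sigma_I$ be the corresponding submatrix of $\Sigma$. Put

$$r_I=b-A_Ic_I,\qquad\nu_I^2=B-\|c_I\|^2,\qquad\lambda(I)=\sigma^2_{\min}(M_I),\qquad\omega=\sqrt{L/m}.$$

Following [4], we use *restricted runs*, which start in $S$ and select only from $S$. Their sets $I_1\subset\dots\subset I_s$ depend only on $M_S$, so they are independent of the *outside* columns $a_j$, $j\notin S$. The set $S$ is a candidate exactly when, for some start, no outside column is preferred at any step of the restricted run. Ties are broken by the smallest index.

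We use three known estimates.

**(F1)** [9] Let $X$ be a sum of $N$ independent $\chi^2_1$ variables with weights in $[0,1]$. Each of the events $X-\mathbb EX\ge2\sqrt{Nw}+2w$ and $X-\mathbb EX\le-2\sqrt{Nw}$ has probability at most $e^{-w}$. These are Chernoff bounds, so by Doob's inequality the first also holds for the maximum of the centered partial sums.

**(F2)** [10] The singular values of an $m\times N$ matrix with independent $N(0,1/m)$ entries, $N\le m$, are within $(\sqrt N+w)/\sqrt m$ of 1 with probability at least $1-2e^{-w^2/2}$.

**(F3)** [11] If $w\to\infty$ and $w=o(N)$, each of the events $\pm(\chi^2_N-N)\ge2\sqrt{Nw}$ has probability $e^{-(1+o(1))w}$.

### 2.2. Technical results

**Lemma 1.** *W.h.p., $|\|a_j\|^2-1|\le C\omega$ for all $j$, and for all $I\subset S$ with $|I|=i\ge1$,*

$$(1-\eta_i)\Sigma_I\preceq M_I^TM_I\preceq(1+\eta_i)\Sigma_I,\qquad\eta_i=C\sqrt{\min(i\log s,\,s)/m}.$$

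*Proof:* The first claim follows from (F1) with $w=2L$. For the second, write $M_I=Z\Sigma_I^{1/2}$, with $Z$ as in (F2). Apply (F2) to $I=S$ with $w^2=s$, and to each of the at most $s^i$ sets of size $i$ with $w^2=4i\log s$. ■

We write $\eta=\eta_s=o(1)$.

**Lemma 2.** *Let $I\subsetneq S$, $K=S\setminus I$, $k=|K|$ and $\beta=\|c_K\|^2/\nu_I^2\le1$. Complete $e_1=c_K/\|c_K\|$ to an orthonormal basis of $\mathbb R^k$. Then*

$$A_Ke_1=\frac{\|c_K\|}{\nu_I^2}\,r_I+\sqrt{1-\beta}\,z_1,\qquad A_Ke_l=z_l\quad(l\ge2),$$

*where the $z_l\sim N(0,\mathrm{Id}/m)$ are independent of each other and of $M_I$. If $x$ is flat or $\kappa=0$, then $\beta/k=1/(\tilde s-|I|)$.*

*Proof:* Both $A_K$ and $r_I$ are independent of $A_I$. Their rows have cross-covariance $c_K/m$, and the entries of $r_I$ have variance $\nu_I^2/m$. Gaussian regression gives the formulas. The last claim follows from $\nu_I^2=\kappa\|c\|^2+\|c_K\|^2$. ■

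For flat $x$ and $I\subset S$ with $|I|=i\ge1$, the matrix $\Sigma_I$ has the eigenvalues $1-g_i$, $1$ (with multiplicity $i-1$) and $B+g_i\ge1$. Here $g_i\in(0,1]$ solves

$$g_i(g_i+B-1)=iB/\tilde s.\tag{3}$$

Hence $g_i\ge i/\tilde s$ and $\nu_I^2=(1-g_i)(B+g_i)$. The unit eigenvector for $1-g_i$ is $v_*=(y_*,-t_*)$, with

$$y_*=\frac{t_*c_I}{g_i},\qquad t_*^2=\frac{g_i}{2g_i+B-1}.\tag{4}$$

The next lemma shows when $S$, once it is a candidate, is also the output.

**Lemma 3.** *W.h.p., $S$ is the unique solution of (1) in each of the following cases:*

(a) *$\kappa=0$;*

(b) *$x$ is flat and $m/(sL)\to\infty$;*

(c) *$x$ is flat, $\log s=o(L)$, $m\ge(2+\varepsilon)sL$, and $\kappa$ is below a positive constant $\kappa_0(\varepsilon,B_0)$.*

*Proof:* In case (a), any $2s$ columns are almost surely independent, so only $S$ gives the value zero.

In the other cases, let $v=(y,-t)$ be the unit right singular vector of $M_S$ associated with $\lambda=\lambda(S)$. We have $1-g_s\le\kappa/(1+\kappa)\le1/5$, and Lemma 1 gives $v^T\Sigma_Sv\le(1+3\eta)(1-g_s)$. The other eigenvalues of $\Sigma_S$ are at least 1, so $v=\pm v_*+o(1)$. By (3) and (4), $\|y_*\|^2\ge\|c\|^2/(B+1)$, which is bounded away from zero.

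For a unit vector $e\perp c_S$, the vector $(e,0)$ is an eigenvector of $\Sigma_S$ with eigenvalue 1. Therefore

$$\lambda e^Ty=(e,0)^TM_S^TM_Sv=e^Ty+O(\eta).$$

So the component of $y$ orthogonal to $c_S$ has norm $O(\eta)$. Its direction is uniformly distributed, by invariance under the orthogonal maps that fix $c_S$. Its entries are thus w.h.p. $O(\eta\sqrt{\log s/s})=o(s^{-1/2})$. It follows that $\min_{j\in S}|y_j|\ge\zeta/\sqrt s$, with $\zeta=\zeta(B_0)>0$.

Put $\Lambda=\min_{|J|=s}\sigma_{\min}^2(A_{S\cup J})-\lambda$. Apply (F2) to the at most $n^s$ sets $J$, with $w^2=(2+\varepsilon/2)sL$. In case (b) this gives $\Lambda\ge3/4$. In case (c), for small $\kappa_0$, it bounds $\Lambda$ below by a positive function of $\varepsilon$. In particular, $t\ne0$.

Suppose that $\lambda(J)\le\lambda$ for some $J\ne S$. The last entry of the corresponding singular vector is nonzero, since $\Lambda>0$, so we can scale this vector to $(y',-t)$. Extend $y,y'$ by zeros, and put $z=y'-y$ and $\rho=M_Sv$. Using $A_S^T\rho=\lambda y$, we obtain

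$$\begin{aligned}0&\ge\|Ay'-tb\|^2-\lambda(\|y'\|^2+t^2)\\&=2\sum_{j\in J\setminus S}z_ja_j^T\rho+\|Az\|^2-\lambda\|z\|^2\\&\ge|J\setminus S|\Big(\frac{\Lambda\zeta^2}s-\frac1\Lambda\max_{j\notin S}(a_j^T\rho)^2\Big).\end{aligned}$$

By independence, the maximum is w.h.p. at most $3\lambda L/m$, and $\lambda\le(1+\eta)\kappa$. The last expression is then positive in both cases, a contradiction. ■

## 3. How many measurements does SAS need?

In this section we assume $L=o(s)$ and put $R=\sqrt{sL}$.

### 3.1. Technical results

**Lemma 4.** *Fix a restricted SAS run. W.h.p., for all $1\le i<s$, with $k=s-i$ and $\beta$ as in Lemma 2 for $I=I_i$,*

$$\max_{j\notin S}mq_j(I_i)\le i+2\sqrt{iL}+o(R),\tag{5}$$

$$\max_{j\in S\setminus I_i}mq_j(I_i)\ge i+(1-o(1))\frac{m\beta}k-2\sqrt{s\log(es/k)}-o(R).\tag{6}$$

*Proof:* Condition on $M_S$. For an outside column, $m\|P_{I_i}a_j\|^2$ is the sum of the first $i+1$ terms of a sequence of independent $\chi^2_1$ variables. Fix $\delta>0$. Apply the maximal form of (F1) with $w=(1+\delta)L$ and with $N$ on a grid of spacing $\lceil\delta s\rceil$. (A similar argument, using Brownian motion, is applied to OMP in [5].) A union bound gives, for all $i$ and $j\notin S$,

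$$m\|P_{I_i}a_j\|^2\le i+2\sqrt{(1+\delta)(i+2\delta s)L}+O(L).$$

Division by $\|a_j\|^2$ costs $O(s\omega)=o(R)$. Since $\delta$ is arbitrary, (5) follows.

We prove (6) for all $I\subsetneq S$ simultaneously. By Lemma 2,

$$m\|P_IA_K\|_F^2=m\beta\frac{\|r_I\|^2}{\nu_I^2}+X_1+X_2.$$

Given $M_I$, the variable $X_1$ is centered Gaussian with variance at most $4m\beta\|r_I\|^2/\nu_I^2$. The variable $X_2$ is as in (F1), with $(i+1)k\le sk$ terms and mean $(i+1)(k-\beta)$. Lemma 1 gives $\|r_I\|^2/\nu_I^2=1+O(\eta)$.

Put $w_k=\log(es/k)+\sqrt L$ and apply the lower tail bounds at probability $e^{-kw_k}$. There are at most $(es/k)^k$ sets $K$ of size $k$, so the total failure probability tends to zero. The average of $m\|P_Ia_j\|^2$ over $j\in K$ is therefore at least

$$i+1+\Big(1-C\eta-\frac sm\Big)\frac{m\beta}k-C\sqrt{\frac{m\beta}k\,w_k}-2\sqrt{sw_k}.$$

Since $w_k=O(L)=o(R)$, the first square root is $o(m\beta/k)+o(R)$. Dividing by the column norms gives (6). ■

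A lower bound on $m$ must hold for all the adaptively ordered runs. We obtain it from a quantity that does not depend on the order, the volume.

Let $W(I)$ be the Gram determinant of the normalized columns of $A_I$, and let $D(I)$ be the squared distance from $b$ to $\mathrm{Im}A_I$. The base-times-height formula gives

$$Y_j(I):=-\log(1-q_j(I))=\log\frac{W(I)}{W(I\cup\{j\})}+\log\frac{D(I)}{D(I\cup\{j\})}.\tag{7}$$

So SAS is greedy volume minimization. Put $h(i)=-\log(1-i/m)$.

**Lemma 5.** *Fix $\delta>0$ and a deterministic sequence of distinct indices, with prefixes $I_l$. The variables $\xi_l=\log(W(I_l)/W(I_{l+1}))$ are independent. If $p\ge\delta s$, $i\ge1$, $i+p\le s$ and $s^{3/2}\le w=o(s^2)$, then*

$$\mathbb P\Big(m\sum_{l=i}^{i+p-1}(\xi_l-h(l))\ge w\Big)\le\exp\Big(-\frac{(1-o(1))w^2}{4p(i+p)}\Big).$$

*Proof:* Given the preceding columns, $e^{-\xi_l}$ has the law $\mathrm{Beta}((m-l)/2,l/2)$. This proves independence. Let $\psi$ be the digamma function, for which $\psi'(z)\le1/(z-1)$. For $\theta\to\infty$ with $\theta=o(m)$,

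$$\begin{aligned}\log\mathbb Ee^{\theta\xi_l}&=\int_0^\theta\Big[\psi\Big(\frac m2-z\Big)-\psi\Big(\frac{m-l}2-z\Big)\Big]dz\\&\le-\int_0^\theta\log\Big(1-\frac l{m-2z-2}\Big)dz=\theta h(l)+(1+o(1))\frac{l\theta^2}{m^2}.\end{aligned}$$

Apply Chernoff's bound with $\theta=mw/(2p(i+p))$. ■

**Lemma 6.** *For each $\delta\in(0,1)$ there is $\alpha>0$ with the following property. Let $\delta s\le i<s$ and $|I|=i$, and take at least $n/4$ columns that are jointly independent of $M_I$. With probability at least $1-\exp(-n^\alpha)$, one of them satisfies*

$$m(Y_j(I)-h(i))\ge2(1-\delta)\sqrt{iL}.$$

*Proof:* We have $Y_j=\log(1+U/V)$, with independent $U\sim\chi^2_{i+1}$ and $V\sim\chi^2_{m-i-1}$. The inequality holds if $V\le m-i-1$ and $U\ge i+1+(2-\delta)\sqrt{iL}$. By (F3), this event has probability $n^{-(1-\delta/2)^2+o(1)}$. The trials are independent given $M_I$. ■

### 3.2. Main results

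**Theorem 7.** *Assume (2) and $L=o(s)$, let $x$ be flat, and put*

$$m_{\rm SAS}=\frac4{3\sqrt3}\,\tilde s^{3/2}\sqrt L.$$

*For every fixed $\varepsilon>0$, the following hold w.h.p.*

(i) *If $m\ge(1+\varepsilon)m_{\rm SAS}$, then SAS outputs $S$.*

(ii) *If $m\le(1-\varepsilon)m_{\rm SAS}$, then $S$ is not a candidate.*

*If $x$ is not flat, (i) remains true when $\kappa=0$. Statement (ii) remains true with $s^{3/2}\sqrt L/(4\log\Gamma)$ in place of $m_{\rm SAS}$, provided the $\lfloor s/2\rfloor$ smallest nonzero elements carry a fraction at least $1/\Gamma$ of $\|x\|^2$, for a fixed $\Gamma>2$.*

*Proof:* Note that $m_{\rm SAS}$ is the maximum of $2\sqrt{iL}(\tilde s-i)$ over real $i$, attained at $i=\tilde s/3$.

(i) Lemma 3 reduces the claim to showing that $S$ is a candidate. By Lemmas 2 and 4, it is enough to check, for $1\le i<s$ and $k=s-i$, that

$$(1-o(1))\frac m{\tilde s-i}>2\sqrt{iL}+2\sqrt{s\log(es/k)}+o(R).\tag{8}$$

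If $k\ge s/100$, the second square root is $o(R)$. The left side is at least $2\sqrt{iL}+\varepsilon m_{\rm SAS}/(2\tilde s)$, and $m_{\rm SAS}/\tilde s$ has order $R$, so (8) holds.

If $k<s/100$, the right side is at most $(4+o(1))R$. The left side is at least

$$\frac{4(1+\kappa)^{3/2}}{3\sqrt3\,(\kappa+0.01)}\,R,$$

which exceeds $4.1R$ for $\kappa\le1/4$. So (8) holds here too.

(ii) Fix a small $\delta>0$ and put $i_1=\lceil\tilde s/3\rceil$, $p=\lceil\delta s\rceil$, $i_2=i_1+p$. The sum in Lemma 5 depends only on its two end sets, and $S$ contains at most $3^s$ nested pairs of sets. For $w=3s^{3/2}$, the probability in that lemma is at most $e^{-2s}$. So w.h.p. the sum is below $w$ for all nested pairs of sizes $i_1,i_2$.

Lemma 1 gives $D(I)=\nu_I^2(1+O(\eta))$. We sum (7) over $i_1\le i<i_2$ and divide by $p$. Since $\sqrt s$ and $m\eta/s$ are $o(R)$, every restricted run has a step $i\in[i_1,i_2)$ whose chosen column satisfies

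$$m(Y_j(I_i)-h(i))\le\frac mp\log\frac{\nu^2_{I_{i_1}}}{\nu^2_{I_{i_2}}}+o(R).\tag{9}$$

For flat $x$, the logarithm is at most $p/(\tilde s-i_2)$. The right side of (9) is then at most $(1-\varepsilon+O(\delta))\,2\sqrt{i_1L}$. For small $\delta$, Lemma 6 supplies a better outside column. A union bound over the $s$ starts and the steps proves (ii).

For $x$ that is not flat, the proof of (i) is unchanged when $\kappa=0$. In (ii), take $i_1=\lceil s/4\rceil$, $i_2=\lceil s/2\rceil$ and $p=i_2-i_1$, and bound the ratio in (9) by $\Gamma$. ■

Far below the threshold, SAS misses almost the whole support. The proof counts chains of sets block by block, in the spirit of the first moment arguments for large submatrices in [12].

**Theorem 8.** *Assume (2), let $x$ be flat, and let $L=o(s)$ and $\log s=o(L)$. If $sL\ll m\ll s^{3/2}\sqrt L$, then w.h.p. every SAS candidate contains only $o(s)$ elements of $S$.*

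*Proof:* Fix $\tau\in(0,1/2)$ and a much smaller $\delta>0$, and put $p=\lceil\delta s\rceil$. There are $\exp(n^{o(1)})$ sets of size at most $s$. So Lemma 6, applied to the columns outside $S\cup I$, holds for all such sets $I$ of size at least $p$. Every step $i\ge p$ of every run thus satisfies the inequality of that lemma.

Since $m\gg sL$, (F2) also gives $D(I)=(1+o(1))\nu_I^2$ for all sets of size at most $s$. If $|I\cap S|\le\tau s$, then $B/2\le\nu_I^2\le B$.

Suppose that a run collects at least $\tau s$ elements of $S$. Let $N\le s/p$ be the largest integer for which $|I_{Np}\cap S|\le\tau s$. Then $|I_{Np}\cap S|\ge\tau s-p$. In any block of steps up to $Np$, the terms of (7) containing $D$ sum to $O(1)=o(sR/m)$. Hence

$$m\sum_{i=lp}^{(l+1)p-1}(\xi_i-h(i))\ge2(1-2\delta)\,p\sqrt{lpL},\qquad l=1,\dots,N-1.$$

For a fixed sequence of $Np$ indices, Lemma 5 bounds the probability of these inequalities by

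$$\exp\Big(-(1-5\delta)pL\sum_{l=1}^{N-1}\frac l{l+1}\Big)\le\exp\big(-(1-5\delta)pL(N-1-\log N)\big).$$

At most $2^ss^sn^{Np-\tau s+p}$ sequences contain the required number of indices from $S$. The product of the two bounds is at most

$$\exp\big(sL\,[-\tau+O(\delta\log(1/\delta))+o(1)]\big),$$

which tends to zero for small $\delta$. Summing over $N\le1/\delta$ completes the proof. ■

## 4. How many measurements does MSV need?

In this section $x$ is flat. Put $g(I)=1-\lambda(I)$. Lemma 1 gives, for $I\subset S$ with $|I|=i$,

$$\lambda(I)=(1+O(\eta_i))(1-g_i),\qquad g(I)=g_i+O(\eta_i).\tag{10}$$

### 4.1. Technical results

Fix a nonempty $I\subsetneq S$ and write $\lambda=\lambda(I)$, $g=g(I)$. Let $\lambda=\lambda_1\le\lambda_2\le\cdots$ be the squared singular values of $M_I$, with left singular vectors $u=u_1,u_2,\dots$. Let $v=(y,-t)$ be the right singular vector associated with $u$.

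For a new column $a$, let $\Delta\ge0$ be the decrease of $\lambda$ caused by adding $a$, and put $d=1-\|a\|^2$. MSV maximizes $\Delta$. Equivalently, when $g\ge0$, it maximizes the *gain* $G=(g+\Delta)^2-g^2$.

**Lemma 9.** *We have*

$$\Delta(g+\Delta-d)\ge\lambda(u^Ta)^2\tag{11}$$

*and, if $\Delta>0$,*

$$g+\Delta-d=\sum_l\frac{\lambda_l(u_l^Ta)^2}{\lambda_l-\lambda+\Delta}.\tag{12}$$

*If $g\ge0$, then $G\le2\|P_Ia\|^2+d^2$. If $g\ge|d|$, then $G\ge\lambda(u^Ta)^2$.*

*Proof:* In the singular basis, the new Gram matrix has diagonal entries $\lambda_l$ and $\|a\|^2$, and border entries $\sqrt{\lambda_l}\,u_l^Ta$. After subtracting $(\lambda-\Delta)\mathrm{Id}$, it is positive semidefinite and singular. A $2\times2$ minor gives (11). The Schur complement gives (12), which is the classical secular equation [13].

If $g\ge0$ and $\Delta>0$, then $\lambda_l/(\lambda_l-\lambda+\Delta)\le\lambda/\Delta\le1/\Delta$. So $\Delta(g+\Delta-d)\le\|P_Ia\|^2$, and

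$$G=2\Delta(g+\Delta-d)+2\Delta d-\Delta^2\le2\|P_Ia\|^2+d^2.$$

The last claim follows from (11), since $G=\Delta(2g+\Delta)$. ■

**Lemma 10.** *Put $\ell=t+c_I^Ty$. W.h.p., for all nonempty $I\subsetneq S$, with $i=|I|$,*

$$\sqrt\lambda\max_{j\in S\setminus I}|u^Ta_j|\ge(1-o(1))\sqrt{\frac B{\tilde s}}\,\frac{|\ell|}{B+g_i}-3\sqrt{\frac{\log s}m}.$$

*Proof:* We have $u^Tr_I=-\sqrt\lambda\,\ell$. By Lemma 2, given $M_I$, the variable $u^TA_Ke_1$ is Gaussian with mean $-\|c_K\|\sqrt\lambda\,\ell/\nu_I^2$ and variance at most $1/m$. It deviates from its mean by more than $2\sqrt{k\log s/m}$ with probability at most $s^{-2k}$. This allows a union bound over all $K$.

Now use $\max_{j\in K}|u^Ta_j|\ge|u^TA_Ke_1|/\sqrt k$ and $\|c_K\|^2/k=B/\tilde s$. Finally, (10) gives $\lambda/\nu_I^2=(1+o(1))/(B+g_i)$. ■

### 4.2. Main results

**Theorem 11.** *Assume (2), let $x$ be flat, and let $\log s=o(L)$ and $\liminf B>1$. Put*

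$$m_{\rm MSV}=\frac43\Big(1-\frac1B\Big)^2\tilde s^2L.$$

*For every fixed $\varepsilon>0$, the following hold w.h.p.*

(i) *If $m\ge(1+\varepsilon)m_{\rm MSV}$, then MSV outputs $S$.*

(ii) *If $m\le(1-\varepsilon)m_{\rm MSV}$, then every run started in $S$ adds a wrong index at its first step.*

*Proof:* Put $\mu=B/((B-1)\tilde s)$. Then $\mu$ has order $1/s$ and $m_{\rm MSV}=4L/(3\mu^2)$. By (3), $g_i=(1+o(1))i\mu$ for bounded $i$.

(i) Here $\omega^2\le3\mu^2/(4(1+\varepsilon))$ and $\eta_i=o(\sqrt i/s)$. Thus $g(I)\ge(4/5-o(1))i/s$ for all $I\subset S$ of size $i$, while $|d|=o(1/s)$ for the columns in $S$. Fix a restricted run and a small $\delta>0$.

We first bound the gain of an outside column $a$ at step $i$. Write $m\|a\|^2=U+V$, where $U=m\|P_{I_i}a\|^2\sim\chi^2_{i+1}$ and $V\sim\chi^2_{m-i-1}$ are independent. Put $Z=(m-i-1-V)/\sqrt m$. W.h.p., $U=O(s+L)$ for all columns and steps. Since $(s+L)^2/m=o(L)$, we get $md^2\le(1+\delta)Z^2+o(L)$.

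By (F1), for $0\le w\le2L$, each of the independent variables $2U-C_\delta(i+1)$ and $Z^2$ exceeds $4(1+\delta)w$ with probability at most $2e^{-w}$. Splitting $w$ between them in integer steps shows that their sum exceeds $4(1+\delta)(w+1)$ with probability $O((1+w)e^{-w})$. Take $w=(1+\delta)L$ and a union bound over the $n^{1+o(1)}$ pairs of columns and steps. By Lemma 9, all outside columns then satisfy

$$G\le(4+O(\delta))\,\omega^2+C_\delta(i+1)/m.\tag{13}$$

Let $i_0$ be a large constant. For $i\le i_0$, (10) shows that every column in $S\setminus I_i$ has gain $(2i+1+o(1))\mu^2\ge(3-o(1))\mu^2$. This exceeds (13) when $\delta$ is small.

For $i>i_0$, we use

$$1-v^T\Sigma_Iv=2t\ell-(B+1)t^2\le\frac{\ell^2}{B+1}.$$

By Lemma 1, the left side is at least $g(I)-C\eta_i\ge i/(2s)$. Lemmas 9 and 10 then provide a column in $S\setminus I_i$ with $G\ge i/(9s^2)$. The bound (13) is at most $C(1+i/L)/s^2$, which is smaller if $i_0$ and $n$ are large.

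So $S$ is a candidate, and by Lemma 3(b) it is the output.

(ii) Now $\mu\le\mu_0\omega$, where $\mu_0=\sqrt{4(1-\varepsilon)/3}$. Since $\eta_1,\eta_2=o(\omega)$, all distinct $j,j'\in S$ satisfy

$$g(\{j\})=\mu+o(\omega),\qquad g(\{j,j'\})=2\mu+o(\omega).$$

Fix $\mu_1\in(\mu_0,2/\sqrt3)$ and a start $j\in S$. For an outside column $a$, the events

$$\mu_1\omega\le u^Ta\le2\mu_1\omega,\qquad1-\|a-(u^Ta)u\|^2\ge\mu_1\omega$$

are independent. By the Gaussian tail and (F3), their intersection has probability $n^{-\mu_1^2/2-\mu_1^2/4+o(1)}$. Since $3\mu_1^2/4<1$, w.h.p. every start has such a column.

For this column, the test vector $(v,-1)/\sqrt2$ applied to $[M_{\{j\}}\ a]$ gives

$$g+\Delta\ge\frac{g+d}2+\sqrt\lambda\,u^Ta\ge\frac{\mu+3\mu_1\omega}2-o(\omega).$$

This exceeds $2\mu$ by at least $\frac32(\mu_1-\mu_0)\omega-o(\omega)$. So the column is preferred to all those in $S$. ■

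**Theorem 12.** *Assume (2), let $x$ be flat, and let $\log s=o(L)$ and $\limsup B<1$. Put $m_{\rm MSV}=2\varphi(B)\tilde sL$, where*

$$\varphi(B)=\begin{cases}1,&B\le1/2,\\[1mm](\sqrt2-\sqrt{1-B})^2/B,&1/2<B<1.\end{cases}$$

*For every fixed $\varepsilon>0$, the following hold w.h.p.*

(i) *If $m\ge(1+\varepsilon)m_{\rm MSV}$, then $S$ is a candidate. It is the output if also $\kappa\le\kappa_0(\varepsilon,B_0)$.*

(ii) *If $m\le(1-\varepsilon)m_{\rm MSV}$, then $S$ is not a candidate.*

*Proof:* For $\tau\in[0,1]$, let $\bar g(\tau)\ge1-B$ solve $\bar g(\bar g+B-1)=\tau B/(1+\kappa)$. This function is smooth, increasing and concave, and $g_i=\bar g(i/s)$. Define

$$\Phi(\tau)=\frac{1-\bar g}{\bar g\,\bar g'}=\frac{1+\kappa}B\,(1-\bar g)\Big(2-\frac{1-B}{\bar g}\Big).$$

The maximum of $\Phi$ occurs where $\bar g=\max\{1-B,\sqrt{(1-B)/2}\}$. The corresponding $\tau_0$ is bounded away from 1: either $\tau_0=0$, or $\bar g(\tau_0)<1/2$ while $\bar g(1)\ge4/5$. Substitution gives $m_{\rm MSV}=2sL\,\Phi(\tau_0)$.

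(i) The eigenvalue $1-g_i\le B$ is separated from the other eigenvalues of $\Sigma_I$. So Lemma 1 gives $v=\pm v_*+o(1)$, and (4) gives $|\ell|=t_*(B+g_i)+o(1)$. By Lemma 10, some column in $S\setminus I$ satisfies

$$\lambda(u^Ta)^2\ge(1-o(1))\frac{Bt_*^2}{\tilde s}=(1-o(1))\frac{g_i\,\bar g'(i/s)}s.$$

For this column, $d=o(1)$ by Lemma 1 and $\Delta=o(1)$ by (10). So (11) yields $\Delta\ge(1-o(1))\bar g'(i/s)/s$.

Along a fixed restricted run, w.h.p. all outside columns satisfy $(u^Ta)^2\le(2+o(1))L/m$ and $\|P_Ia\|^2=o(1)$ at all steps. By the eigenvalue gap, the terms with $l\ge2$ in (12) sum to $o(1)$. These columns therefore have

$$\Delta\le(1+o(1))\frac{2L(1-g_i)}{mg_i}.$$

This is smaller than the preceding lower bound, because $m\ge2(1+\varepsilon)sL\,\Phi(i/s)$. So $S$ is a candidate. The claim about the output follows from Lemma 3(c), since $\varphi\ge1$.

(ii) Fix a small $\delta>0$. By (10), in every restricted run the total decrease of $\lambda$ over the steps $\tau_0s<i\le(\tau_0+\delta)s$ is $\bar g(\tau_0+\delta)-\bar g(\tau_0)+o(1)$. By concavity, one of these steps has $\Delta\le(\bar g'(\tau_0)+o(1))/s$.

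W.h.p., for all starts and steps, some outside column has $(u^Ta)^2\ge(2-\delta)L/m$. If this column gave no larger decrease at the step just found, (11) would imply

$$(1-g_i-o(1))(2-\delta)\frac Lm\le(g_i+o(1))\frac{\bar g'(\tau_0)+o(1)}s.$$

Since $g_i=\bar g(\tau_0)+O(\delta)$, this means $m\ge(1-O(\delta))m_{\rm MSV}$, which is false for small $\delta$. ■

### 4.3. Comments

The two algorithms lose measurements for different reasons. The SAS score contains the projection of a column on the $i$ columns already selected. This term carries almost no information about the support. Yet the best outside column raises it above its mean by about $2\sqrt{iL}/m$, while a correct column has an advantage of only $1/(\tilde s-i)$. The competition is hardest at step $\tilde s/3$, and this gives the exponent $3/2$.

For MSV with $B>1$, the least singular vector initially gives almost no weight to $b$, and the first step is the hardest. For $B<1$, the weight $t_*^2$ is at least $1/2$ at every step.

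With the choice $\gamma=1$ of [1], $B>1$ is equivalent to $\|x\|>1$, whatever the noise level. A factor $\gamma$ that places $B$ in $[B_0,1/2]$ lowers the threshold from order $s^2L$ to $2\tilde sL$. Without noise, this equals the OMP bound of [5]. Choosing $\gamma$ requires only a rough estimate of $\|b\|$.

The solutions in the experiments of [1] have Gaussian nonzero elements. Such vectors satisfy the condition on $\Gamma$ in Theorem 7 w.h.p. So, without noise, SAS needs order $s^{3/2}\sqrt L$ measurements for them as well.

Our MSV results cover only flat vectors with $s=n^{o(1)}$, and they leave open the window $B\to1$. All the results are asymptotic. They agree with the trends reported in [1], but are not numerical predictions for the small sizes tested there.

## 5. Conclusions

For flat vectors and Gaussian data, in the ranges stated above, SAS and MSV have sharp measurement thresholds. SAS needs order $s^{3/2}\sqrt{\log n}$ measurements when $s\gg\log n$, although $O(s\log n)$ suffice for OMP on noiseless data. MSV needs order $s^2\log n$ when $b$ is longer than the columns, but generates the correct support with order $s\log n$ when $b$ is shorter. Within this model, the right hand side should therefore be scaled down before MSV is run.
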